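# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR IRREDUCIBLE APERIODIC MARKOV CHAINS WITH AN INVARIANT DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

> On a countably generated state space, a $\pi$-irreducible Markov chain with invariant distribution $\pi$ is positive recurrent and has no other invariant distribution. If the chain is also aperiodic, it converges to $\pi$ in total variation from $\pi$-almost every starting point, and from every starting point under Harris recurrence. This is Theorem 1 of Tierney (1994). This paper gives a short proof that needs only basic measure theory and Lévy's two convergence theorems for conditional expectations. It uses no small sets, splitting, coupling or renewal theory. The main step shows that a tail event with sufficiently small stationary probability has probability zero from every point of one fixed set of full measure.

*AMS subject classifications.* 60J05, 60F20, 65C05.

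*Key words and phrases.* Markov chain Monte Carlo, total variation, Harris recurrence, tail $\sigma$-algebra.

## 1. Introduction

Suppose a Markov chain has been constructed to leave a distribution $\pi$ invariant. To use the chain for sampling, we need to know that its distribution approaches $\pi$. Theorem 1 of Tierney (1994) guarantees this on a countably generated space, for almost every starting point, when the chain is $\pi$-irreducible and aperiodic. Tierney derives the theorem from several results in Nummelin (1984).

The usual proofs rest on the existence of a small set, that is, a set on which the $m$-step transition probabilities have a common nonzero minorant [Jain and Jamison (1967), Orey (1971)]. Constructing one requires jointly measurable densities and a differentiation theorem on the product space. Aperiodicity must then be translated into an arithmetic property of the minorization times, and convergence is obtained by splitting and renewal theory or by coupling [Nummelin (1984), Meyn and Tweedie (1993)]. The streamlined proof of Roberts and Rosenthal (2004) quotes the existence of small sets as its Theorem 19. Athreya, Doss and Sethuraman (1996) include a minorization among their hypotheses.

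More direct arguments are available under other assumptions. Asmussen and Glynn (2011) establish Harris recurrence for irreducible chains with a transition density and an invariant distribution. Kulik and Scheutzow (2015) prove convergence assuming that the distributions from two starting points eventually overlap. Forré (2026) assumes that the $n$-step distributions and $\pi$ are asymptotically mutually absolutely continuous. To recover Tierney's theorem from either of the last two criteria, one must still deduce the criterion from irreducibility and aperiodicity. Scheutzow and Schindler (2021) do this for the overlap criterion by way of small sets and the classical convergence theorem. They remark that they know no simple direct proof that an irreducible chain with an invariant distribution is Harris recurrent on a set of full measure.

The proof given here is closest to the older approach through tail events. The link between tail triviality and convergence, and the description of the tail by cyclic classes, go back to Blackwell and Freedman (1964) for countable chains and Jamison and Orey (1967) for Harris chains. The device of following a martingale along the visits to a recurrent set also belongs to this theory [Orey (1971)]. Isaac (1977) obtains the cyclic classes from a study of the tail, and Berbee (1986) connects periodicity with a total variation measure of dependence for stationary ergodic processes.

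The contribution of this paper is a short passage from irreducibility to the structure of the tail. Irreducibility immediately gives a set of positive measure on which some $m$-step distribution stays uniformly short of the maximal distance from $\pi$. This is weaker than a minorization, but one application of Lévy's theorem turns it into two conclusions: the stationary tail has an atom, and a single null set contains all the exceptional starting points. I know of no earlier proof of the theorem based on this step.

Section 2 fixes notation. Section 3 contains the whole proof, with the main step in Proposition 4 and the theorem in Section 3.4. Section 4 gives two examples.

## 2. Notation and definitions

**2.1. *Kernels.*** The definitions are those of Tierney (1994), Section 3. Let $\mathcal E$ be a countably generated $\sigma$-algebra on $E$, let $P$ be a Markov transition kernel and let $\pi$ be a probability measure on $\mathcal E$. A measure $\lambda$ is *invariant* if $\lambda P=\lambda$. The total variation norm is $\|\lambda\|=\sup_A\lambda(A)-\inf_A\lambda(A)$.

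The kernel is *$\pi$-irreducible* if $\sum_{n\ge1}P^n(x,A)>0$ whenever $x\in E$ and $\pi(A)>0$. It is *aperiodic* if there are no $d\ge2$ and disjoint nonempty measurable sets $E_0,\dots,E_{d-1}$ with $P(x,E_{i+1})=1$ for all $i$ and all $x\in E_i$, where $E_d=E_0$.

Write $\mathbb P_x$ and $\mathbb P_\pi$ for the laws of the chain $X_0,X_1,\dots$ started from $x$ and from $\pi$. A $\pi$-irreducible chain with invariant distribution $\pi$ is *recurrent* if, whenever $\pi(B)>0$, the probability $\mathbb P_x\{X_n\in B\text{ i.o.}\}$ is positive for all $x$ and equals 1 for $\pi$-almost all $x$. It is *Harris recurrent* if these probabilities equal 1 for all $x$. A recurrent chain is *positive recurrent* if its $\sigma$-finite invariant measure, unique up to a constant factor, is finite.

A set $F\in\mathcal E$ is *absorbing* if it is nonempty and $P(x,F)=1$ for all $x\in F$. The complement of such a set cannot be reached from its points. Thus, for a $\pi$-irreducible kernel,

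$$
\pi(F)=1\quad\text{for every absorbing set }F. \tag{1}
$$

**2.2. *Paths.*** We take the $X_n$ to be the coordinates on $E^{\{0,1,\dots\}}$, with product $\sigma$-algebra $\mathcal F$ and shift $\theta(x_0,x_1,\dots)=(x_1,x_2,\dots)$. Set

$$
\mathcal F_n=\sigma(X_0,\dots,X_n),\qquad
\mathcal G_n=\sigma(X_n,X_{n+1},\dots)=\theta^{-n}\mathcal F,\qquad
\mathcal T=\bigcap_n\mathcal G_n .
$$

The members of $\mathcal T$ are the *tail events*. If $T$ is a tail event, so is $\theta^{-n}T$. The Markov property says that, for any initial distribution and any $A\in\mathcal F$,

$$
\mathbb P(\theta^{-n}A\mid\mathcal F_n)=\mathbb P_{X_n}(A)\quad\text{almost surely}. \tag{2}
$$

If $\pi P=\pi$, it follows that $\mathbb P_\pi(\theta^{-n}A)=\mathbb P_\pi(A)$. We refer to this as stationarity.

The only limit theorems quoted are Lévy's upward and downward theorems [Williams (1991), Theorems 14.2 and 14.4]. For any probability measure on $\mathcal F$ and any integrable $Z$, they state that

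$$
\mathbb E[Z\mid\mathcal F_n]\to Z
\qquad\text{and}\qquad
\mathbb E[Z\mid\mathcal G_n]\to\mathbb E[Z\mid\mathcal T],
$$

respectively, almost surely and in $L^1$.

## 3. The convergence theorem

Throughout this section $\mathcal E$ is countably generated, $P$ is $\pi$-irreducible and $\pi P=\pi$. Aperiodicity is assumed only where stated.

**3.1. *Recurrence and uniqueness.*** The two arguments in this subsection are standard. The first is based on Poincaré's recurrence argument.

PROPOSITION 1. *If $\pi(B)>0$, then the set $H_B=\{x:\mathbb P_x\{X_n\in B\text{ i.o.}\}=1\}$ is absorbing and $\pi(H_B)=1$. The chain is recurrent.*

PROOF. Let $V=\{X_n\in B\text{ for some }n\ge0\}$ and $I=\{X_n\in B\text{ i.o.}\}$. The events $\theta^{-n}V$ decrease to $I$ and all have the same $\mathbb P_\pi$-probability, so $\mathbb P_\pi(V\setminus I)=0$. Hence $\mathbb P_x(I)=\mathbb P_x(V)=1$ for $\pi$-almost all $x\in B$, and $H_B$ is nonempty. Since $\theta^{-n}I=I$,

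$$
\mathbb P_x(I)=\int P^n(x,dy)\,\mathbb P_y(I)\ge P^n(x,H_B).
$$

The equality shows that $H_B$ is absorbing, so $\pi(H_B)=1$ by (1). The inequality and irreducibility then give $\mathbb P_x(I)>0$ for every $x$. □

PROPOSITION 2. *Every nonzero $\sigma$-finite invariant measure $\lambda$ is a multiple of $\pi$.*

PROOF. If $\nu$ is any nonzero invariant measure and $\pi(A)>0$, then

$$
\nu(A)=\int\nu(dx)\sum_{n\ge1}2^{-n}P^n(x,A)>0. \tag{3}
$$

In particular, two nonzero invariant measures cannot be mutually singular.

Choose $A$ with $\pi(A)>0$ and $\lambda(A)<\infty$. By (3) we may rescale $\lambda$ so that $\lambda(A)=\pi(A)$. Let $\rho=\pi\wedge\lambda$ be the largest measure below both $\pi$ and $\lambda$. Then $\rho P$ is also below both, so $\rho P\le\rho$. The two have the same finite mass, so $\rho P=\rho$. Thus $\pi-\rho$ and $\lambda-\rho$ are invariant and mutually singular, and one of them is zero. The other then vanishes on $A$, and is zero by (3). Hence $\lambda=\pi$. □

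**3.2. *Tail events of small probability.*** We first extract from irreducibility the bound that takes the place of a minorization. It is a local form of Doeblin's condition [Doob (1953), Section V.5]. Kulik and Scheutzow (2015) use similar level sets of the total variation distance for pairs of starting points.

PROPOSITION 3. *There are a set $B$ with $\pi(B)>0$, an integer $m\ge1$ and an $\varepsilon>0$ such that*

$$
(P^mh)(x)\le\pi h+1-\varepsilon \tag{4}
$$

*for all $x\in B$ and all measurable $h\colon E\to[0,1]$.*

PROOF. Let $\Delta_m(x)=\sup_A\{P^m(x,A)-\pi(A)\}$. The supremum may be taken over a countable algebra generating $\mathcal E$, so $\Delta_m$ is measurable. By the Hahn decomposition, the supremum over $\mathcal E$ is attained, and $(P^mh)(x)-\pi h\le\Delta_m(x)$ for $0\le h\le1$.

Suppose that, for some $x$, we had $\Delta_m(x)=1$ for all $m\ge1$. Then there would be $\pi$-null sets $N_m$ with $P^m(x,N_m)=1$. The complement of their union would have $\pi$-measure 1 and could not be reached from $x$, contrary to irreducibility. So the countably many sets $\{\Delta_m\le1-1/k\}$, $m,k\ge1$, cover $E$. Take $B$ to be one with positive measure, and put $\varepsilon=1/k$. □

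Fix these $B$, $m$ and $\varepsilon$, and write $H=H_B$. Then $\pi(H)=1$ by Proposition 1, and $H=E$ if the chain is Harris recurrent. The next result is the main step.

PROPOSITION 4. *If $T$ is a tail event with $\mathbb P_\pi(T)<\varepsilon$, then $\mathbb P_x(T)=0$ for every $x\in H$. In particular, $\mathbb P_\pi(T)=0$.*

PROOF. For each $n$ write $T=\theta^{-n}T_n$ with $T_n\in\mathcal F$, and put $h_n(y)=\mathbb P_y(T_n)$. Since $\theta$ is onto, $T_n=\theta^{-m}T_{n+m}$, so $h_n=P^mh_{n+m}$ by (2). Stationarity gives $\pi h_{n+m}=\mathbb P_\pi(T)$. Hence, by (4),

$$
h_n(y)\le\mathbb P_\pi(T)+1-\varepsilon<1\qquad\text{for all }y\in B\text{ and all }n .
$$

Now let $x\in H$. By (2) and the upward theorem,

$$
h_n(X_n)=\mathbb P_x(T\mid\mathcal F_n)\to1_T\qquad\mathbb P_x\text{-almost surely}.
$$

Almost every path from $x$ visits $B$ infinitely often, so this limit is at most $\mathbb P_\pi(T)+1-\varepsilon<1$. Thus $1_T=0$ $\mathbb P_x$-almost surely. The last assertion follows from $\pi(H)=1$. □

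**3.3. *Aperiodicity.*** By Proposition 4, tail events cannot be subdivided indefinitely, so the tail has an atom. The shifts of that atom produce a cycle of sets in $E$.

PROPOSITION 5. *If $P$ is aperiodic, then every tail event has $\mathbb P_\pi$-probability 0 or 1.*

PROOF. Let $a$ be the infimum of the positive values of $\mathbb P_\pi$ on $\mathcal T$. By Proposition 4, $a\ge\varepsilon>0$. Choose $T\in\mathcal T$ with $0<\mathbb P_\pi(T)<2a$. Then $T$ is an atom: for each $U\in\mathcal T$, one of $T\cap U$ and $T\setminus U$ is null. It is therefore enough to show that $\mathbb P_\pi(T)=1$.

The events $\theta^{-n}T$ have equal positive probability, so two of them have a non-null intersection. By stationarity there is then a least $d\ge1$ with $\mathbb P_\pi(T\cap\theta^{-d}T)>0$. Since $T$ is an atom and $\theta^{-d}T$ has the same probability, $\theta^{-d}T=T$ almost surely. Hence $\theta^{-(n+d)}T=\theta^{-n}T$ almost surely for all $n$. Let $e(n)=1$ if $d$ divides $n$, and $e(n)=0$ otherwise. By the minimality of $d$, for $\mathbb P_\pi$-almost all $\omega\in T$,

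$$
1_T(\theta^n\omega)=e(n)\qquad\text{for all }n\ge0. \tag{5}
$$

Put $g_n(x)=\mathbb P_x(\theta^{-n}T)$ and define

$$
E_i=\{x: g_n(x)=e(n+i)\text{ for all }n\ge0\}.
$$

The sets $E_0,\dots,E_{d-1}$ are measurable and disjoint, and $E_d=E_0$. If $x\in E_i$, then $(Pg_n)(x)=g_{n+1}(x)=e(n+i+1)$. This value is 0 or 1 and $0\le g_n\le1$, so $g_n=e(n+i+1)$ holds $P(x,\cdot)$-almost everywhere, for each $n$. Therefore

$$
P(x,E_{i+1})=1\qquad\text{for all }x\in E_i. \tag{6}
$$

To see that these sets are nonempty, use (2) and the upward theorem to obtain, as $k\to\infty$,

$$
g_0(X_{kd})=\mathbb P_\pi(\theta^{-kd}T\mid\mathcal F_{kd})=\mathbb P_\pi(T\mid\mathcal F_{kd})\to1_T
\qquad\mathbb P_\pi\text{-almost surely}.
$$

The distribution of $g_0(X_{kd})$ does not depend on $k$, so it is the distribution of $1_T$. Thus $\pi\{g_0=1\}=\mathbb P_\pi(T)>0$. For $\pi$-almost every $x$ with $g_0(x)=1$, relation (5) holds $\mathbb P_x$-almost surely, and taking expectations gives $x\in E_0$. So $E_0$ is nonempty, and by (6) so is every $E_i$.

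Aperiodicity now forces $d=1$. Then $E_0$ is absorbing, and (1) gives $\mathbb P_\pi(T)=\pi g_0\ge\pi(E_0)=1$. □

**3.4. *Convergence in total variation.*** We can now prove Theorem 1 of Tierney (1994). The remaining step, from the tail to total variation, is classical.

THEOREM 1. *Let $P$ be a $\pi$-irreducible kernel on a countably generated space, with invariant distribution $\pi$.*

(i) *The chain is positive recurrent, and it has no invariant distribution other than $\pi$.*

(ii) *If $P$ is aperiodic, then $\|P^n(x,\cdot)-\pi\|\to0$ for $\pi$-almost all $x$.*

(iii) *If $P$ is aperiodic and Harris recurrent, then $\|P^n(x,\cdot)-\pi\|\to0$ for all $x$.*

PROOF. Part (i) follows from Propositions 1 and 2. For (ii) and (iii) it suffices to prove convergence for each $x\in H$.

By Proposition 5, every tail event is $\mathbb P_\pi$-null or has a $\mathbb P_\pi$-null complement. By Proposition 4, the same set is $\mathbb P_x$-null. So $\mathbb P_x$ and $\mathbb P_\pi$ agree on $\mathcal T$. Let $\mathbb Q=(\mathbb P_x+\mathbb P_\pi)/2$, and let $Z$ be the density of $\mathbb P_x-\mathbb P_\pi$ with respect to $\mathbb Q$. Then $\mathbb E_{\mathbb Q}[Z\mid\mathcal T]=0$. The restriction of $\mathbb P_x-\mathbb P_\pi$ to $\mathcal G_n$ has density $\mathbb E_{\mathbb Q}[Z\mid\mathcal G_n]$, and $X_n$ is $\mathcal G_n$-measurable. Hence, by the downward theorem,

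$$
\|P^n(x,\cdot)-\pi\|\le\mathbb E_{\mathbb Q}\bigl|\mathbb E_{\mathbb Q}[Z\mid\mathcal G_n]\bigr|\to0. \qquad\square
$$

The usual proofs construct a Harris recurrent set of full measure as a separate step. Here that known fact is a by-product, which supplies the direct argument mentioned by Scheutzow and Schindler (2021) in the proof of their Theorem 2.17.

COROLLARY 1. *Under the assumptions of this section, with or without aperiodicity, the chain is Harris recurrent on the absorbing set $H$, and $\pi(H)=1$.*

PROOF. If $\pi(A)>0$, the tail event that $A$ is visited only finitely often is $\mathbb P_\pi$-null by Proposition 1. By Proposition 4 it is $\mathbb P_x$-null for every $x\in H$. □

## 4. Two examples

The first example shows that (4) is weaker than a minorization on $B$. Let the chain move deterministically around a cycle of $d\ge2$ points, and let $\pi$ be uniform. Then (4) holds with $B=E$, $m=1$ and $\varepsilon=1/d$. The set $B$ is not small, since the distributions from different starting points are mutually singular at all times. For a fixed state $z$, the tail event $\{X_{kd}=z\text{ for all large }k\}$ has stationary probability $1/d$. So the threshold $\varepsilon$ in Proposition 4 cannot be raised.

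The second example concerns countable generation. This assumption was used only for the measurability of $\Delta_m$, but it cannot be dropped from Theorem 1(ii). Give $E=[1,\infty)$ the $\sigma$-algebra of countable sets and their complements, let $\pi$ be the probability measure that vanishes on countable sets, and put

$$
P(x,\cdot)=(1-2^{-x})\,\delta_{x+1}+2^{-x}\pi .
$$

For countable $A$, the function $P(\cdot,A)$ vanishes outside a countable set. Hence $P$ is a kernel and $\pi P=\pi$. It is $\pi$-irreducible because $P(x,\cdot)\ge2^{-x}\pi$, and it is aperiodic because $P(x,A)=1$ implies $\pi(A)=1$. But for every $x$ and $n$,

$$
P^n(x,\{x+n\})\ge\prod_{k\ge1}(1-2^{-k})>0=\pi(\{x+n\}),
$$

so convergence in total variation fails from every starting point.

## 5. Conclusions

When an invariant distribution is given, the convergence theorem does not require a common minorant for different starting points. It is enough to compare each $P^m(x,\cdot)$ with $\pi$ separately, and irreducibility supplies that comparison directly. This removes the construction of jointly measurable densities, the existence theorem for small sets, the arithmetic of minorization times, and the split or coupled chain. In their place are two applications of Lévy's upward theorem and one of the downward theorem.

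The argument depends on the finiteness of $\pi$, so it does not cover null recurrent chains. Like Theorem 1 itself, it gives no rate of convergence. For rates, minorization and drift conditions remain the natural tools.
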